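\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Rw}{R^*_{\textsf{worst-case}}}

\begin{document}

\title{A Short Proof of the Data Shuffling Tradeoff via Static Parity Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reshuffling data among the workers of a distributed learning system costs
communication, and spare storage at the workers lowers this cost. Attia and
Tandon determined the optimal worst-case tradeoff for $K=2$ and $K=3$ workers.
We give a simpler proof of their result, for every storage capacity. Earlier
optimal schemes for three workers follow each data point from its old owner to
its new one, and then relabel the stored pieces. Here each worker keeps one
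fixed linear share of every point forever. All shuffles then reduce to one
problem about three strings whose sum is zero, and a single identity solves it.
One chain of inequalities gives the matching converse.
\end{abstract}

\section{Introduction}

In distributed learning, a master node deals a data-set out to several workers,
and deals it out again before each new pass. This operation is known as
\textit{data shuffling}. A worker with room for all the data needs no
communication, while a worker with room only for its own batch may have to
replace everything it holds. Attia and Tandon \cite{AT} found the exact tradeoff
between these extremes for two and three workers.

The main difficulty is that a broadcast has two jobs. It must deliver the new
batches, and it must leave the workers with storage that is equally useful for
the next shuffle. This paper shows that a suitable placement makes the second
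job automatic. Its contributions are as follows.

\noindent$\bullet$ We use a \textit{static} placement, in which the share of a
point kept by a worker does not depend on who owns the point. This removes the
relabeling procedure of \cite{AT} and the three-case proof that it preserves
the structure of the storage.

\noindent$\bullet$ We deliver the \textit{difference} between the old and new
points of each worker. These differences sum to zero, and nothing else about
the shuffle is used. This removes the case analysis from decoding.

\noindent$\bullet$ We obtain both segments of the converse from one shuffle
and one chain of inequalities.

\textbf{Related Work:}
Coded shuffling was introduced by Lee et al.\ \cite{Lee}, following the coded
caching work of Maddah-Ali and Niesen \cite{MN}. The model and both theorems
below are from \cite{AT}, whose three-worker scheme is the simplest earlier one
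known to us. The tradeoff was later found for $K\le4$ in \cite{ATnear}, and for
all $K$ by Elmahdy and Mohajer \cite{EM}. Their optimal schemes also relabel
stored pieces, and \cite{EM} further decomposes a shuffle into perfect
matchings. The general converse of \cite{KNL} simplifies several related
proofs, but its authors note that it is loose for the present problem.

Our ingredients have precedents. Adding a worker's incoming points to its
outgoing points is used in \cite{ATworst} when there is no excess storage.
Serving linear combinations of files from caches is the subject of \cite{Wan}.
Storing MDS-coded shares of each file is known in caching \cite{WU}, notably
with offline users \cite{MT,Tun}. What we believe to be new is their
combination into a shuffling scheme with static shares. Our converse is an
instance of the acyclic side-information argument of index coding \cite{BBJK},
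versions of which are applied to shuffling in \cite{ATworst,ATnear,EM}. We
claim no novelty for that method. All proofs below are self-contained.

\section{System Model}

We use the model of \cite{AT}. The data-set $A$ consists of $N$ independent
points, each uniform on $\mathbb F_2^d$. At time $t$ a shuffle, known to all
nodes, partitions $A$ into batches $A_1^t,\dots,A_K^t$ of $n=N/K$ points. Worker
$w_k$ has storage $Z_k^t$ of $Sd$ bits, where $n\le S\le N$, and this storage
contains $A_k^t$. The initial storage is chosen by the scheme. The excess
storage, per point outside the worker's batch, is
\begin{equation}\label{eq:m}
m=\frac{(S-n)d}{N-n}\in[0,d]\quad\text{bits}.
\end{equation}
The standing assumption of \cite{AT} is that the excess storage is split
equally among the other batches, with no coding across batches:
\begin{equation}\label{eq:storage}
Z_k^t=\bigl(A_k^t,(A_{i,k}^t)_{i\ne k}\bigr),\qquad H(A_{i,k}^t)\le nm,
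\end{equation}
where $A_{i,k}^t$ is a function of $A_i^t$ alone.

As in \cite{AT}, points are treated as divisible, so our schemes take $m$ to be
an integer. Otherwise, rounding $m$ down adds at most $3n/d$ to their rates,
which vanishes as $d\to\infty$. The converses hold for all real $m$.

\subsection{Data Delivery Phase}
Once the next shuffle is revealed, the master broadcasts a function $X$ of the
data. Its rate is $R$ if it has $Rd$ bits. Each $w_k$ must recover $A_k^{t+1}$
from $(Z_k^t,X)$.

\subsection{Storage Update Phase}
Each $w_k$ then computes $Z_k^{t+1}$ from $(Z_k^t,X)$, without knowledge of
later shuffles.

\begin{definition}[\textbf{Worst-Case Communication}]
$\Rw(K,S)$ is the least $R$ for which some scheme serves every sequence of
shuffles with rate at most $R$ at each step.
\end{definition}

The following claim removes time and the shuffle from the problem.

\begin{claim}\label{cl:reduce}
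Let $L_1,\dots,L_K:\mathbb F_2^d\to\mathbb F_2^m$ be linear maps. Suppose that
any $\Delta_1,\dots,\Delta_K\in\mathbb F_2^d$ with sum zero can be encoded in
$\ell$ bits so that, for each $k$, these bits and
$L_k\Delta_1,\dots,L_k\Delta_K$ determine $\Delta_k$. Then
$\Rw(K,S)\le n\ell/d$.
\end{claim}

\begin{proof}
Worker $w_k$ stores its batch and the \textit{share} $L_kx$ of every other point
$x$. This satisfies \eqref{eq:storage}, and $w_k$ can compute $L_kx$ for all $N$
points.

Split the data into $n$ groups, each with one point from every new batch. For a
group $G=\{y^{(1)},\dots,y^{(K)}\}$, where $y^{(k)}\in A_k^{t+1}$, put
\begin{equation}\label{eq:delta}
\Delta_k=y^{(k)}\oplus\bigoplus_{x\in G\cap A_k^t}x .
\end{equation}
The $\Delta_k$ sum to zero, since each point of $G$ occurs once for its new
owner and once for its old owner. The master sends the $\ell$ bits for each
group. By linearity $w_k$ knows every $L_k\Delta_j$. It therefore recovers
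$\Delta_k$, and then $y^{(k)}$ from \eqref{eq:delta}. It now has its new batch,
and it still has all its shares, so it can form $Z_k^{t+1}$.
\end{proof}

\section{Main Results}

\begin{theorem}[Attia and Tandon \cite{AT}]\label{th:1}
For two workers and $N/2\le S\le N$,
\begin{equation}
\Rw(2,S)=N-S .
\end{equation}
\end{theorem}

\begin{theorem}[Attia and Tandon \cite{AT}]\label{th:2}
For three workers,
\begin{equation}
\Rw(3,S)=
\begin{cases}
\frac{7N}{6}-\frac{3S}{2}, & \frac N3\le S\le\frac{2N}{3},\\[2pt]
\frac N2-\frac S2, & \frac{2N}{3}<S\le N.
\end{cases}
\end{equation}
\end{theorem}

For $K=3$, equation \eqref{eq:m} gives $n(d-m)=(N-S)d/2$ and
$n(d-2m)=(2N/3-S)d$. Writing $u^+=\max(u,0)$, Theorem~\ref{th:2} is therefore
the single formula
\begin{equation}\label{eq:target}
\Rw(3,S)=\frac nd\bigl[(d-m)+(d-2m)^+\bigr].
\end{equation}

\section{Proof of Theorem \ref{th:1} ($K=2$ workers)}

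\subsection{Achievability for $K=2$ workers}
Let $L_1x=L_2x$ be the first $m$ bits of $x$. Since $\Delta_1=\Delta_2$, it is
enough to send the other $d-m$ bits of this string. Claim~\ref{cl:reduce} gives
the rate $n(d-m)/d=N-S$.

\subsection{Converse for $K=2$ workers}
This is the cut-set argument of \cite{AT}. If the batches are swapped, then
$(Z_1^t,X)$ determines all of $A$. Hence $Nd\le Sd+Rd$. \hfill$\square$

\section{Proof of Theorem \ref{th:2} ($K=3$ workers)}

\subsection{Achievability for $K=3$ workers}
Put $g=(d-2m)^+$ and $h=\min(m,d-m)$, so that $g+h=d-m$. Cut every
$x\in\mathbb F_2^d$ into segments $(x_0,x_1,x_2,x_*)$ of lengths $(g,h,h,m-h)$,
and define
\begin{equation}
x_3=x_1\oplus x_2,\qquad L_kx=(x_k,x_*),\quad k=1,2,3 .
\end{equation}
Any two of $x_1,x_2,x_3$ determine the third.

Write $U,V,W$ for $\Delta_1,\Delta_2,\Delta_3$, so that $W=U\oplus V$. The master
sends $U_0$, $V_0$ and
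\begin{equation}\label{eq:key}
Y=U_2\oplus V_1=V_3\oplus W_2=W_1\oplus U_3 .
\end{equation}
The three expressions agree, because the second is
$(V_1\oplus V_2)\oplus(U_2\oplus V_2)$ and the third is
$(U_1\oplus V_1)\oplus(U_1\oplus U_2)$.

Every worker now has $U_0$, $V_0$ and $W_0=U_0\oplus V_0$, and $w_k$ already
knows all the segments with subscript $k$ or $*$. So \eqref{eq:key} gives $U_2$
to $w_1$, $V_3$ to $w_2$, and $W_1$ to $w_3$. Each worker then has two of the
segments $1,2,3$ of its own string, and hence the whole string. The message has
$2g+h=(d-m)+(d-2m)^+$ bits, so Claim~\ref{cl:reduce} gives the upper bound in
\eqref{eq:target}.

\subsection{Converse for $K=3$ workers}
Drop the superscript $t$, and let the next shuffle give $A_2,A_3,A_1$ to
$w_1,w_2,w_3$ respectively. Then
\begin{align}
Rd&\ge H(X|Z_1)\nonumber\\
&\overset{(a)}{=}H(A_2|Z_1)+H(X|Z_1,A_2)\nonumber\\
&\overset{(b)}{\ge}H(A_2|Z_1)+H(X|Z_1,Z_2)\nonumber\\
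&\overset{(c)}{\ge}H(A_2|Z_1)+H(A_3|Z_1,Z_2)\nonumber\\
&\overset{(d)}{\ge}n(d-m)+n(d-2m)^+ .\label{eq:chain}
\end{align}
Here $(a)$ holds because $(Z_1,X)$ determines $A_2$, $(b)$ because $Z_2$
contains $A_2$, and $(c)$ because $(Z_2,X)$ determines $A_3$. For $(d)$, entropy
is nonnegative, and \eqref{eq:storage} with the independence of the batches
gives
\begin{align*}
H(A_2|Z_1)&\ge H(A_2|A_1,A_3,A_{2,1})\ge nd-nm,\\
H(A_3|Z_1,Z_2)&\ge H(A_3|A_1,A_2,A_{3,1},A_{3,2})\\
&\ge nd-2nm .
\end{align*}
This proves \eqref{eq:target}, and with it Theorem~\ref{th:2}. \hfill$\square$

\subsection{Scope of the argument}
The proofs are complete, and do not depend on anything in this subsection.

\begin{example}[$N=K=3$, $S=2$]\label{ex:1}
Let $w_1,w_2,w_3$ own the two-bit points $a,b,c$, and let them be assigned
$b,c,a$ next. Then $U=a\oplus b$ and $V=b\oplus c$, and the broadcast is the
single bit $Y=a_2\oplus b_3\oplus c_1$. Worker $w_1$ cancels $a_2$ and $c_1$, and
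recovers $b$ from $b_1$ and $b_3$. Its shares are $a_1,b_1,c_1$ both before and
after the shuffle.
\end{example}

\begin{remark}[\textbf{Other meanings of uncoded storage}]
In \cite{ATnear,EM} the workers must store raw bits, but need not split their
storage equally. The proof also covers that model.

For achievability, permuting $(x_1,x_2,x_3)$ is an invertible recoding of $x$.
The delivery therefore works with any publicly known assignment of these three
segments to the workers, chosen separately for each point. Assign the parity
segment to the owner, who has the whole point and need not store it. When a
point moves, its old and new owners both know it, so they can exchange
segments. Only raw bits are then stored. This recovers the relabeling rule of
\cite{AT} as a change of coordinates in the static scheme.

For the converse, let $w_k$ devote $nm_{i,k}$ bits to $A_i$, where
$\sum_{i\ne k}m_{i,k}\le2m$. The last line of \eqref{eq:chain} becomes
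$n(d-m_{2,1})+n(d-m_{3,1}-m_{3,2})^+$. Averaging over the six orderings of the
workers gives the same bound as before, since $u\mapsto u^+$ is convex and
nondecreasing.
\end{remark}

\begin{remark}[\textbf{Coding across batches}]
As shown in \cite{AT}, the bound $R\ge(N-S)/2$ on the worst-case rate $R$ holds
for arbitrary storage. Indeed, $w_1$ may be assigned either $A_2$ or $A_3$ next,
so
\[
(N-S)d\le H(A_2|Z_1)+H(A_3|Z_1)\le2Rd .
\]
The first segment of Theorem~\ref{th:2}, however, is false if coding across
batches is allowed, so no proof can drop that restriction. To see this, we
adapt the coded placement example of \cite{MN}. With the points of
Example~\ref{ex:1}, let $w_k$ store its own point and the fixed bit
$a_k\oplus b_k\oplus c_k$, so that $S=3/2$. If two points are swapped, send their
sum. For the cyclic shuffle of the example, send $a_2\oplus b_3$ and
$b_3\oplus c_1$. Then $w_1$ learns $b_3$ and $c_1$, and gets $b_1$ from its fixed
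bit. The other workers and the other cycle are symmetric. The rate is $1$,
whereas the formula gives $5/4$.
\end{remark}

\begin{remark}[\textbf{More workers}]
Claim~\ref{cl:reduce} also attains, in the model \eqref{eq:storage}, the rate
$n(K-s)/s$ of \cite{EM} at $S=sn$, for integers $2\le s<K$. Call an array
$(z_T)$ of $h$-bit strings, indexed by the $j$-subsets of $\{1,\dots,K\}$,
\textit{closed} if $\bigoplus_{i\notin Q}z_{Q\cup i}=0$ for all $(j-1)$-sets $Q$.
For any fixed $v$, the entries with $v\notin T$ are free coordinates. Indeed,
the equations with $v\notin Q$ define the other entries, and the remaining
equations then hold because each term occurs twice.

Identify points with closed arrays on $(s-1)$-sets, taking
$d=\binom{K-1}{s-1}h$. Worker $w_k$ keeps the entries with $k\in T$. These are
determined by the ones that avoid a fixed $v\ne k$, so they occupy
$\binom{K-2}{s-2}h=m$ bits. For $|T|=s$, form the sums of \cite{MN},
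\[
Y_T=\bigoplus_{k\in T}(\Delta_k)_{T\setminus k}.
\]
A worker in $T$ knows every term except its own, so the array $Y$ gives $w_k$
all the missing entries of $\Delta_k$. Since each $\Delta_k$ is closed, for
$|Q|=s-1$ we have
\[
\bigoplus_{i\notin Q}Y_{Q\cup i}
=\bigoplus_{i\notin Q}(\Delta_i)_Q\oplus\bigoplus_{k\in Q}(\Delta_k)_Q=0 .
\]
So $Y$ is closed, and can be sent in $\binom{K-1}{s}h=d(K-s)/s$ bits.
\end{remark}

\section{Conclusions}
We reproved the Attia--Tandon tradeoff for two and three workers over the whole
range of storage. Fixed linear shares make the storage update automatic, and
passing to differences makes the delivery problem the same for every shuffle.
What remains for three workers is the identity \eqref{eq:key} and the chain
\eqref{eq:chain}.

\end{document}
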